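# A SQUARE-ROOT THRESHOLD FOR FADING FEEDBACK IN GRADIENT-BASED LEARNING OF PREDICTIVE REALIZATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A minimal linear recurrent model can be learned from finite Hankel blocks by a triangular gradient cascade, in which the decoder and transition losses send no gradient upstream. The cascade converges from every full-rank state initialization, and any fixed positive amount of upstream feedback destroys this guarantee. We ask how fast the feedback strength $\varepsilon(t)$ must fade for the guarantee to return, and show that the threshold is $t^{-1/2}$. If $\sqrt t\,\varepsilon(t)$ is eventually small, every full-rank initialization converges exponentially to an exact minimal realization. If it is eventually large and the schedule is regular, an open set of initializations fails, at every rank and width and for every target satisfying a mild nondegeneracy condition. In this failure the state Gram matrix converges to the correct limit, but the decoder loses the weakest Hankel mode and the transitions diverge. For rank-one targets with scalar blocks, we compute the critical coefficient of $t^{-1/2}$ exactly.

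## 1 INTRODUCTION

When a representation and several prediction heads are trained together, one must decide how much of the heads' gradient to send back. Anonymous (2027) make this choice precise for linear recurrent models learned from a Hankel block and its one-symbol shifts. Their parameter $\varepsilon\in[0,1]$ interpolates between a stop-gradient cascade and fully coupled training. At $\varepsilon=0$, every full-rank state initialization leads to an exact minimal realization. At every fixed $\varepsilon>0$, an open set of initializations collapses to the zero state. These collapsed attractors need a decoder parameter of size about $1/\varepsilon$, so they leave every bounded set as $\varepsilon\to0$. Does it then suffice to let the feedback fade during training, and if not, how fast must it fade?

Recovery of weighted automata from complete Hankel blocks is classical (see Balle et al., 2012). Gradient methods have global guarantees for certain linear systems (Hardt et al., 2018) and for symmetric matrix factorization (Tarmoun et al., 2021). A fading coupling makes the training equations asymptotically autonomous. The theory of such equations describes bounded trajectories (Markus, 1956; Mischaikow et al., 1995), and even these need not behave like solutions of the limit equation (Thieme, 1992). Gradient flows with a vanishing weight on a secondary objective are well understood under convexity (Attouch & Czarnecki, 2010). The present objective is neither convex nor coercive, and boundedness is the main issue.

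The closest results are Theorems 9, 12 and 13 of Anonymous (2027). They treat zero feedback, constant feedback, and a switch to full feedback once the trajectory is certified to be near a solution. Spurious minima at infinity for fixed objectives are studied by Josz & Li (2023), and the preprint arXiv:2612.22491 constructs open sets of divergent gradient trajectories in a fixed coordinate chart. Sign obstructions in spaces of linear systems go back to Brockett (1976). Our failure mechanism is a trap of this general kind, but it recedes as the feedback fades, and we determine when a trajectory can keep up with it. The proofs borrow the inverse-Gram and invariant-cone ideas of Anonymous (2027, Proposition 17 and Lemma 30), a balance identity in the spirit of Du et al. (2018), and the small-gain principle (Zames, 1966).

We prove three results. **First**, feedback below a small multiple of $t^{-1/2}$ preserves convergence from every full-rank initialization. This contains the zero-feedback theorem and allows infinite total feedback. **Second**, regular feedback above a large multiple of $t^{-1/2}$ produces an open set of divergent trajectories, even though it tends to zero. **Third**, for scalar blocks the two regimes meet at an explicit constant.

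## 2 FINITE HANKEL BLOCKS AND SCHEDULED FEEDBACK

Let $f$ be a real function on words over a finite alphabet, with Hankel rank $1\le r<\infty$. Choose $m$ prefixes $u_i$ and $p$ suffixes $v_j$, each collection containing the empty word. Set $H_{ij}=f(u_iv_j)$ and $(H_x)_{ij}=f(u_ixv_j)$.

**Assumption 1** (Complete block). *The matrix $H$ has rank $r$.*

This assumption holds throughout. Let $H=P\Sigma Q^\top$ be a compact singular value decomposition with smallest singular value $\sigma$. Put $\Pi_L=PP^\top$ and $\Pi_0=I-\Pi_L$. Completeness implies $H_x=\Pi_LH_xQQ^\top$ (Anonymous, 2027, Theorem 3). Fix $0<\lambda<\sigma^2$ and define
$$\beta=\sigma^2-\lambda,\qquad M=HH^\top-\lambda I,\qquad X_\star=M\Pi_L .$$

The parameters are a state factor $W\in\mathbb R^{m\times m}$ and auxiliary matrices $\Gamma\in\mathbb R^{m\times p}$ and $\Omega_x\in\mathbb R^{m\times m}$. They induce the decoder $W^\top\Gamma$ and the transitions $A_x=W^\top\Omega_xW$. Write
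$$X=WW^\top,\quad R=X\Gamma,\quad S_x=X\Omega_xR,\quad D=R-H,\quad E_x=S_x-H_x .$$
The symbols $\mathbf H,\Omega,S,E$ denote the vertical stacks of $H_x,\Omega_x,S_x,E_x$. All norms are Frobenius norms. The state loss, normalized to have minimum zero, is
$$\Phi=\tfrac14\|X-M\|^2-\tfrac14\|X_\star-M\|^2=\tfrac14\|X-X_\star\|^2+\tfrac\lambda2\operatorname{tr}(\Pi_0X).$$
The downstream losses are $\mathcal L_d=\frac12\|D\|^2$ and $\mathcal L_a=\frac12\|E\|^2$. With rates $\eta_d,\eta_a>0$, the feedback flow is
$$
\begin{aligned}
\dot W&=-\nabla_W\Phi-\varepsilon\nabla_W\mathcal L_d-\varepsilon^2\nabla_W\mathcal L_a,\\
\dot\Gamma&=-\eta_d\nabla_\Gamma(\mathcal L_d+\varepsilon\mathcal L_a),\qquad
\dot\Omega_x=-\eta_a\nabla_{\Omega_x}\mathcal L_a .
\end{aligned}\tag{1}
$$
Let $\mathcal E_0=\{\Phi=0,\ D=0,\ E=0\}$. Each point of $\mathcal E_0$ predicts every word exactly and compresses to a realization of the minimal dimension $r$ (Anonymous, 2027, Theorem 20 and Proposition 21).

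**Definition 2** (Schedules). A *schedule* is a nonincreasing, locally Lipschitz function $\varepsilon:[0,\infty)\to[0,1]$. It is *regular* if $\varepsilon>0$ and $|\dot\varepsilon|\le\varepsilon/(1+t)$. It is *safe* if the solution of (1) with $\varepsilon=\varepsilon(t)$ converges to a point of $\mathcal E_0$ for every invertible $W(0)$ and all $\Gamma(0),\Omega(0)$.

We call $(H,\mathbf H,\lambda,\eta_d,\eta_a)$ the *data*. Unless stated otherwise, $C$ and $\kappa$ are positive constants that depend only on the data. "Eventually" means after a time that may depend on the trajectory. Set
$$n^2=1+\|\Gamma\|^2+\|\Omega\|^2,\qquad e^2=\|D\|^2+\|E\|^2,\qquad \mathcal J=\Phi+\varepsilon\mathcal L_d+\varepsilon^2\mathcal L_a .$$

**Proposition 3** (Square-root growth). *For every schedule, solutions are global, invertibility of $W$ is preserved, $\mathcal J$ is nonincreasing, and*
$$n(t)^2+\int_0^te^2\le C\big(n(0)^2+t\big).\tag{2}$$
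*Eventually $\|W\|\le C$, $\mathcal J\le C$ and $n\le C\sqrt t$.*

## 3 GLOBAL CONVERGENCE UNDER FAST FADING

**Theorem 4** (Fast fading is safe). *There is $c_0>0$, depending only on the data, such that every schedule with*
$$\limsup_{t\to\infty}\sqrt t\,\varepsilon(t)<c_0$$
*is safe. Each trajectory with invertible $W(0)$ converges exponentially.*

In particular, every schedule with $\varepsilon=o(t^{-1/2})$ is safe for all data.

Feedback enters the state equation as a perturbation $\Delta$ of $M$. To escape saddles from an arbitrarily ill-conditioned state, we need $\Delta$ to be small at all late times. Proposition 3 gives only $\|\Delta\|\le C(\sqrt{\varepsilon t}+\varepsilon t)$, which would require decay of order $1/t$. The main step, Lemma 10 in Appendix B, improves the growth bound on $n$ from $t^{1/2}$ to $t^{1/4}$, even for a trajectory that lingers near a saddle.

## 4 ESCAPE TO INFINITY UNDER SLOW FADING

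Define $\chi\ge0$ by
$$\chi^2=\min\big\{\|Hq\|^2+\|\mathbf Hq\|^2:\ q\in\operatorname{col}(Q),\ \|q\|=1\big\}-\sigma^2 .$$

**Assumption 5** (The shifts detect the weakest mode). *We have $\chi>0$.*

Equivalently, no right singular vector of $H$ for the value $\sigma$ is annihilated by every $H_x$. This holds whenever some $H_x$ has rank $r$, that is, whenever some symbol acts invertibly in a minimal realization.

**Theorem 6** (Slow fading is unsafe). *Under Assumption 5 there is $c_1<\infty$, depending only on the data, with the following property. Let $\varepsilon$ be a regular schedule with*
$$\varepsilon(t)\to0,\qquad \liminf_{t\to\infty}\sqrt t\,\varepsilon(t)>c_1 .$$
*Then there is a nonempty open set of initializations, all with invertible $W(0)$, on which*
$$X(t)\to X_\star,\qquad \|X(t)\Gamma(t)-H\|\to\sigma,\qquad \max_x\|A_x(t)\|\to\infty .$$

The theorem holds for all $m,p\ge r$, so additional width does not remove the failure. It also cannot be detected from the limiting state Gram matrix, which is the same as in a successful run.

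The scalar case suggests the mechanism. For frozen $X$ and $\Omega$, the decoder relaxes toward
$$R=\frac{H+\varepsilon X\langle\Omega,\mathbf H\rangle}{1+\varepsilon X^2\|\Omega\|^2}.$$
A transition with the wrong sign and size a large multiple of $1/\varepsilon$ therefore gives the decoder the wrong sign too. The transition then grows further to fit the shifted blocks. It can grow like $\sqrt t$ and no faster, so the outcome depends on whether $\sqrt t$ keeps ahead of $1/\varepsilon(t)$.

## 5 THE CRITICAL CONSTANT

Every rank-one target has a complete $1\times1$ block, indexed by the empty word. For this block, $\sigma=|H|$ and $\chi=\|\mathbf H\|$.

**Theorem 7** (Exact threshold for scalar blocks). *Let $m=p=r=1$, $\chi>0$ and $\varepsilon(t)=\min\{1,c(1+t)^{-1/2}\}$ with $c>0$. Define*
$$c_\star=\sqrt{\frac{128}{27\,\eta_a}}\;\frac{\sigma}{\beta\chi^2}.$$
*If $c<c_\star$, the schedule is safe. If $c>c_\star$, then $\|\Omega(t)\|$ has exact order $\sqrt t$ on a nonempty open set of initializations.*

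**Corollary 8** (Power laws). *Let $\varepsilon(t)=\varepsilon_0(1+t)^{-\alpha}$ with $0<\varepsilon_0\le1$ and $\alpha>0$. This schedule is safe for all data if and only if $\alpha>1/2$. If $\alpha<1/2$, it is unsafe for all data satisfying Assumption 5.*

## 6 LIMITATIONS

The results concern continuous time and exact blocks, and we report no experiments. For general blocks we determine the critical exponent, but the constants $c_0$ and $c_1$ do not match. Theorem 6 does not cover $\chi=0$, and Theorem 7 leaves $c=c_\star$ open. The failing sets have positive probability under any nondegenerate Gaussian initialization, but we do not estimate that probability.

## A PROOFS FOR SCHEDULED FEEDBACK

Differential relations are understood almost everywhere. Put
$$K=D+\varepsilon\sum_x\Omega_x^\top XE_x,\qquad N=\varepsilon K\Gamma^\top+\varepsilon^2\sum_xE_x(\Omega_xR)^\top,\qquad\Delta=N+N^\top .$$
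Then (1) reads
$$\dot W=(M-X-\Delta)W,\qquad\dot\Gamma=-\eta_dXK,\qquad\dot\Omega_x=-\eta_aXE_xR^\top.\tag{3}$$
For bounded $W$ we have $\|R\|\le Cn$, and hence
$$\|\Delta\|\le C\big(\varepsilon n\|D\|+\varepsilon^2n^2\|E\|\big).\tag{4}$$
With the dissipation $\mathcal P=\|\dot W\|^2+\frac{\varepsilon}{\eta_d}\|\dot\Gamma\|^2+\frac{\varepsilon^2}{\eta_a}\|\dot\Omega\|^2$, the chain rule gives
$$\dot{\mathcal J}=-\mathcal P+\dot\varepsilon(\mathcal L_d+2\varepsilon\mathcal L_a)\le-\mathcal P.\tag{5}$$
In particular, $\int_0^\infty\|\dot W\|^2<\infty$. Expanding $NX$ and $N^\top X$ in $\dot WW^\top=(M-X-\Delta)X$ gives the balance identity
$$(X-M)X+\varepsilon DR^\top+\varepsilon^2\sum_xE_xS_x^\top=-\dot WW^\top+\frac{\varepsilon}{\eta_d}\Gamma\dot\Gamma^\top+\frac{\varepsilon^2}{\eta_a}\sum_x\big(\Omega_x^\top\dot\Omega_x+\Omega_x\dot\Omega_x^\top\big).\tag{6}$$

*Proof of Proposition 3.* By (3),
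$$
\begin{aligned}
\tfrac1{2\eta_a}\tfrac d{dt}\|\Omega\|^2&=-\langle E,S\rangle\le C-\tfrac12\|E\|^2,\\
\tfrac1{2\eta_d}\tfrac d{dt}\|\Gamma\|^2&=-\langle D,R\rangle-\varepsilon\langle E,S\rangle\le C-\tfrac12\|D\|^2,\\
\tfrac12\tfrac d{dt}\|W\|^2&=\operatorname{tr}(MX)-\|X\|^2-2\varepsilon\langle D,R\rangle-4\varepsilon^2\langle E,S\rangle\le C-\kappa\|W\|^4 .
\end{aligned}\tag{7}
$$
These give global existence, (2), and the eventual bounds on $W$ and $n$. By (2), the set $\{t:e(t)\le C\}$ has infinite measure for a suitable $C$. At late times in this set $\mathcal J\le C$, and (5) preserves that bound. Invertibility follows from Liouville's formula applied to (3). □

Let $g=\|\nabla\Phi\|=\|(X-M)W\|$. Let $\Pi$ be the spectral projector of $X$ for eigenvalues above $\beta/2$. Set
$$\Pi^\perp=I-\Pi,\qquad\xi=\operatorname{tr}(\Pi^\perp X),\qquad\mu=\min\{\lambda,\beta/2\}.$$

**Lemma 9** (Geometry of the state loss). *The following hold for $W$ in a fixed bounded set.*

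*(i) We have $\xi\le Cg^2$ and $\|(X-M)\Pi\|\le Cg$. If $\|\Delta\|\le\mu/2$, then also $\xi\le C\|\dot W\|^2$.*

*(ii) There is a finite set $\mathcal F\ni0$ with $\operatorname{dist}(\Phi,\mathcal F)\le Cg^2$.*

*(iii) If $g=0$ and $\operatorname{rank}X\ge r$, then $\Phi=0$.*

*Proof.* For orthonormal eigenpairs $(\xi_i,u_i)$ of $X$,
$$g^2=\sum_i\xi_i\|(M-\xi_i)u_i\|^2,\qquad\|\dot W\|^2=\sum_i\xi_i\|(M-\xi_i-\Delta)u_i\|^2 .$$
The interval $[0,\beta/2]$ has distance at least $\mu$ from the spectrum of $M$, which proves (i). If $g=0$, every positive eigenpair of $X$ is an eigenpair of $M$. Since $M$ has exactly $r$ positive eigenvalues, (iii) follows.

For (ii), part (i) gives
$$4\Phi-\|X_\star\|^2=\|(X-M)\Pi\|^2-\operatorname{tr}(M^2\Pi)+O(\xi)=-\operatorname{tr}(M^2\Pi)+O(g^2),$$
and also $M\Pi-\Pi M=O(g)$. Let $G_j$ be the eigenprojectors of $M$. Then $G_j\Pi G_k=O(g)$ for $j\ne k$, so $G_j\Pi G_j$ is idempotent up to $O(g^2)$. Its trace is therefore within $O(g^2)$ of an integer in $[0,m]$. Hence $\operatorname{tr}(M^2\Pi)$ is within $O(g^2)$ of a fixed finite set. □

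Using (ii), fix $\phi_0>0$ such that
$$\Phi\le\phi_0\quad\Longrightarrow\quad\Phi\le Cg^2\ \text{ and }\ \|X-X_\star\|\le\beta/4.\tag{8}$$

## B PROOFS FOR GLOBAL CONVERGENCE UNDER FAST FADING

**Lemma 10** (Fourth-root growth). *If $c>0$ is small enough in terms of the data and eventually $\varepsilon\le c/\sqrt t$, then eventually $n^2\le Cc\sqrt t$.*

*Proof.* We work at late times, when Proposition 3 gives $\varepsilon n\le a:=Cc$. We choose constants in this order: $\theta\in(0,1]$ small, $L$ large, $\Lambda$ large, and $c$ small. Constants $C_L$ may depend on $\theta,L$, and constants $C_\Lambda$ on $\theta,L,\Lambda$.

*Step 1: moving comparison points.* Let $\psi(s)=0$ for $s\le\beta/4$ and $\psi(s)=1/s$ for $s\ge\beta/2$, with linear interpolation between. Put $\bar\Gamma=\psi(X)H$ and $\bar\Omega_x=\psi(X)H_xH^\dagger$. A Lipschitz scalar function acts on symmetric matrices as a Lipschitz map in Frobenius norm. So $\bar\Gamma$ and $\bar\Omega$ are bounded and have speed at most $C\|\dot W\|$. Define
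$$\mathcal M=\frac{\|\Gamma-\bar\Gamma\|^2}{2\eta_d}+\theta\frac{\|\Omega-\bar\Omega\|^2}{2\eta_a},\qquad Y=X(\Gamma-\bar\Gamma),\qquad Z_x=X(\Omega_x-\bar\Omega_x)R .$$
Then $\dot{\mathcal M}\le\Theta+Cn\|\dot W\|$, where $\Theta=-\langle K,Y\rangle-\theta\langle E,Z\rangle$. We claim that
$$\Theta+\Lambda(g^2+\mathcal J-\Phi)\le C_\Lambda\varepsilon+(C_Ln^2+C_\Lambda)\|\dot W\|^2.\tag{9}$$

*Step 2: proof of (9) when $e\ge L$.* We have $Y=D+O(1)$, $K=D+O(a\|E\|)$ and $Z=E+O(1+\|D\|)$. For small $\theta,a$ and large $L$, Young's inequality gives
$$\Theta\le C-\theta e^2/4\le-\theta e^2/8 .$$
By (4), $g^2\le2\|\dot W\|^2+Ca^2e^2$. Also $\mathcal J-\Phi\le ae^2$. Thus (9) holds for small $a$.

*Step 3: proof of (9) when $e\le L$.* Now $K,Y,E,Z,R,S$ are bounded by $C_L$, and $\|\Delta\|\le C_La$. For small $a$, Lemma 9(i) gives $\xi\le C\|\dot W\|^2$.

Fix a small $g_0>0$ depending only on the data. If $g\ge g_0$, then $\|\dot W\|\ge g_0/2$ for small $a$. The left side of (9) is at most $C_\Lambda$, so (9) holds.

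Suppose $g<g_0$. By Lemma 9(i), $\xi<\beta/4$, so $X\psi(X)=\Pi$ and $Y=R-\Pi H$. The same lemma gives
$$\Pi HH^\top\Pi\succeq\lambda\Pi,\qquad\|\Pi^\perp HH^\top\Pi\|\le Cg.\tag{10}$$
Write $y=\|Y\|$. Since $X\Omega_x\Pi H=S_x-X\Omega_xY$, (10) implies $\varepsilon\|X\Omega_x\Pi\|\le C_L(\varepsilon+ay)$. Because $\Pi D=\Pi Y$, we obtain
$$\|\Pi(K-Y)\|\le C_L(\varepsilon+ay).\tag{11}$$
Together with $\|\Pi^\perp Y\|=\|\Pi^\perp R\|\le\xi n$, this yields
$$-\langle K,Y\rangle\le-\tfrac34y^2+C_L(\varepsilon+\xi n).\tag{12}$$
Next, $\|\Pi\Gamma\|\le2\|R\|/\beta$. The definition of $N$ and (11) give $\|\Delta\Pi\|\le C_L(\varepsilon+ay)$. Since $\|\Pi^\perp W\|^2=\xi$,
$$g\le\|\dot W\|+\|\Delta W\|\le C_L(\|\dot W\|+\varepsilon+ay).\tag{13}$$

It remains to estimate $\langle E,Z\rangle$. Let $\Pi'$ project onto the row space of $\Pi R=\Pi H+\Pi Y$. We have
$$\|\Pi^\perp H\Pi'\|\le C(g+y),$$
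with $C$ independent of $L$. This is trivial if $y\ge\sqrt\lambda/2$. Otherwise (10) shows that the nonzero singular values of $\Pi R$ are at least $\sqrt\lambda/2$ and that $\|\Pi^\perp H(\Pi R)^\top\|\le C(g+y)$.

Put $F_x=E_x-Z_x=\Pi H_xH^\dagger R-H_x$. Then
$$\Pi F_x\Pi'=\Pi H_xH^\dagger(Y-\Pi^\perp H)\Pi'$$
has norm at most $C(g+y)$. Also $\|Z_x-\Pi Z_x\Pi'\|\le C\xi n^2$, because $\|\Pi^\perp X\|\le\xi$ and $R(I-\Pi')=\Pi^\perp R(I-\Pi')$. Therefore
$$-\langle E,Z\rangle=-\|Z\|^2-\langle F,Z\rangle\le C(g^2+y^2)+C_L\xi n^2.\tag{14}$$
Require $\theta C\le1/4$ for the constant in (14), and combine (12)–(14). The total coefficient of $y^2$ is at most $-\frac12+C_\Lambda a^2$, which is negative for small $a$. The remaining terms give (9).

*Step 4: integration.* Let $\mathcal J_\infty=\lim\mathcal J$ and $\delta=\mathcal J-\mathcal J_\infty$. Choose $h>0$ such that $(\mathcal J_\infty,\mathcal J_\infty+2h]$ misses $\mathcal F$. Eventually $\Phi\le\mathcal J_\infty+h$, and then $\Phi-\mathcal J_\infty\le\operatorname{dist}(\Phi,\mathcal F)$. By Lemma 9(ii),
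$$\kappa\delta\le g^2+\mathcal J-\Phi,$$
where $\kappa$ does not depend on $h$.

Set $\mathcal Y=1+\mathcal M+\kappa\Lambda t\delta$. From (5) and (9),
$$\dot{\mathcal Y}\le C_\Lambda\varepsilon+Cn\|\dot W\|-(\kappa\Lambda t-C_Ln^2-C_\Lambda)\|\dot W\|^2 .$$
We have $n^2\le Ct$ and $n^2\le C_L\mathcal Y$. For large $\Lambda$ the last bracket is eventually at least $\kappa\Lambda t/2$, and so
$$\dot{\mathcal Y}\le C_\Lambda\varepsilon+\frac{Cn^2}{\Lambda t}\le\frac{C_\Lambda c}{\sqrt t}+\frac{\mathcal Y}{4t}.$$
Integration gives $\mathcal Y\le4C_\Lambda c\sqrt t+O(t^{1/4})$. Only the second term depends on the trajectory. □

**Lemma 11** (Capture). *There is $a_0>0$, depending only on the data, with the following property. If $\varepsilon\to0$, and eventually $\Phi\le\phi_0$ and $\varepsilon n\le a_0$, then the trajectory converges exponentially to a point of $\mathcal E_0$.*

*Proof.* Put $\Gamma_\star=X_\star^\dagger H$ and $\Omega_x^\star=X_\star^\dagger H_xH^\dagger$. Then
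$$X(\Gamma-\Gamma_\star)=D+O(\sqrt\Phi),\qquad X(\Omega_x-\Omega_x^\star)R=E_x+O(\sqrt\Phi+\|D\|).$$
Equations (3), (4) and (8) give
$$
\begin{aligned}
\dot\Phi&\le-\kappa\Phi+C\|\Delta\|^2\le-\kappa\Phi+Ca_0^2e^2,\\
\tfrac d{dt}\|\Gamma-\Gamma_\star\|^2&\le-\kappa\|D\|^2+C\Phi+Ca_0^2\|E\|^2,\\
\tfrac d{dt}\|\Omega-\Omega^\star\|^2&\le-\kappa\|E\|^2+C\Phi+C\|D\|^2 .
\end{aligned}
$$
Add these with successively smaller positive weights, and then take $a_0$ small. The weighted sum is nonincreasing, so $\Gamma$ and $\Omega$ are bounded.

Constants may now depend on the trajectory. Put $\tilde\Gamma=\Pi_L\Gamma-\Gamma_\star$ and $\tilde\Omega_x=\Pi_L\Omega_x\Pi_L-\Omega_x^\star$. Then $e=O(\sqrt\Phi+\|\tilde\Gamma\|+\|\tilde\Omega\|)$, and
$$
\begin{aligned}
\dot\Phi&\le-\kappa\Phi+O(\varepsilon^2e^2),\\
\dot{\tilde\Gamma}&=-\eta_dX_\star^2\tilde\Gamma+O(\sqrt\Phi+\varepsilon e),\\
\dot{\tilde\Omega}_x&=-\eta_aX_\star^2\tilde\Omega_xHH^\top+O(\sqrt\Phi+\|\tilde\Gamma\|).
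\end{aligned}
$$
The displayed linear maps contract strictly on the relevant subspaces, and $\varepsilon\to0$. So a weighted sum of $\Phi$, $\|\tilde\Gamma\|^2$ and $\|\tilde\Omega\|^2$ decays exponentially. All velocities in (3) are $O(\sqrt\Phi+e)$, and the claim follows. □

*Proof of Theorem 4.* Eventually $\sqrt\varepsilon\|D\|+\varepsilon\|E\|\le C$, because $\mathcal J\le C$. Lemma 10 with $c=c_0$ and (4) then give
$$\|\Delta\|\le C(\sqrt\varepsilon\,n+\varepsilon n^2)\le Cc_0\le\beta/4$$
for all $t$ beyond some $t_0$, provided $c_0$ is small.

Let $\dot v=(M-\Delta)v$ with $0\ne v(t_0)\in\operatorname{col}(P)$. In the cone $\|\Pi_0v\|\le\|\Pi_Lv\|$,
$$\tfrac d{dt}\|\Pi_Lv\|\ge\tfrac\beta2\|\Pi_Lv\|,\qquad\tfrac d{dt}\|\Pi_0v\|<\tfrac\beta2\|\Pi_Lv\| .$$
The cone is therefore invariant, and $\|v(s)\|^2\le2\exp(-\beta(t-s))\|v(t)\|^2$ for $t_0\le s\le t$.

Since $\dot X=(M-\Delta)X+X(M-\Delta)-2X^2$, we have $\frac d{dt}(v^\top X^{-1}v)=2\|v\|^2$. It follows that
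$$v(t)^\top X(t)^{-1}v(t)\le(4/\beta+o(1))\|v(t)\|^2$$
uniformly on an $r$-dimensional space of solutions. So the $r$th largest eigenvalue of $X$ is eventually at least $\beta/5$.

By (2) and (5), there are times $t_k\to\infty$ at which $e$ is bounded and $\dot W\to0$. At these times $g\le Cc_0+o(1)$ and $\mathcal J-\Phi\to0$. For small $c_0$, Lemma 9(iii) and compactness give $\mathcal J(t_k)\le\phi_0$ for large $k$. Monotonicity of $\mathcal J$ gives $\Phi\le\phi_0$ thereafter. Finally $\varepsilon n\le Cc_0\le a_0$, so Lemma 11 applies. □

## C PROOFS FOR ESCAPE TO INFINITY UNDER SLOW FADING

In this appendix the schedule is regular. Define
$$V=\frac{\mathcal J-\varepsilon\sigma^2/2}{\varepsilon^2}=V_1+V_2+V_3,\qquad V_1=\frac\Phi{\varepsilon^2},\quad V_2=\frac{\|D\|^2-\sigma^2}{2\varepsilon},\quad V_3=\frac{\|E\|^2}2 .$$
Differentiation gives
$$\dot V=-\frac{\mathcal P}{\varepsilon^2}+\frac{|\dot\varepsilon|}{\varepsilon}(2V_1+V_2).\tag{15}$$
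Put $v_0=\chi^2/8$. The *trap* is the time-dependent set
$$\det(P^\top RQ)<0,\qquad V<v_0 .$$
Since $P^\top RQ=\Sigma+P^\top DQ$, a nonpositive determinant forces $\|D\|\ge\sigma$. All three $V_i$ are then nonnegative. We also use that every unit vector $q\in\operatorname{col}(Q)$ satisfies
$$\varepsilon^{-1}(\|Hq\|^2-\sigma^2)+\|\mathbf Hq\|^2\ge\chi^2.\tag{16}$$

Let $p_r,q_r$ be the last columns of $P,Q$. For $0<\tau\le1$, choose a reference initialization $z_\tau$ with
$$WW^\top=X_\star,\qquad R_\tau=H-(\sigma+\tau)p_rq_r^\top,\qquad\Gamma=X_\star^\dagger R_\tau,\qquad\Omega_x=X_\star^\dagger H_xR_\tau^\dagger .$$
It has negative determinant, $E=0$, $\|D\|=\sigma+\tau$ and $n\le C/\tau$.

**Lemma 12** (Entrance). *There is $\kappa_0\in(0,1]$, depending only on the data, such that the solution from $z_\tau$ lies in the trap on $[0,T]$ whenever $\tau\le\kappa_0\varepsilon(T)$.*

*Proof.* The conditions $\Pi_0W=0$, $\Pi_0\Gamma=0$ and $\Omega_x=\Pi_L\Omega_x\Pi_L$ are preserved by (3). Let $U=\varepsilon V$, so that $U(0)\le C\tau$. Consider the initial part of $[0,T]$ on which the determinant is negative and $U<\min\{v_0,\phi_0\}\varepsilon(T)$.

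There $V<v_0$ and $\Phi\le\phi_0$, so $X$ is uniformly invertible on $\operatorname{col}(P)$. Hence $\Gamma$ and $\Omega_xR$ are bounded, and $\|K\|\le C\|\dot\Gamma\|$. It follows that $\|\Delta\|\le C(\varepsilon\|\dot\Gamma\|+\varepsilon^2\|E\|)$. By (8), for a data-dependent $C'$,
$$\Phi\le C'(\mathcal P+\varepsilon^3U).$$
Now $\dot U\le-\mathcal P/\varepsilon+|\dot\varepsilon|\Phi/\varepsilon^2$. Regularity gives $\dot U\le U$ for $t\le C'$, and $\dot U\le C'|\dot\varepsilon|U$ for $t\ge C'$. Thus $U\le C\tau$, and for small $\kappa_0$ the upper limit on $U$ is never reached.

If the determinant vanished, some unit $q\in\operatorname{col}(Q)$ would have $Rq=0$, and hence $Sq=0$. Then (16) would give $V\ge\chi^2/2>v_0$. □

**Lemma 13** (Barrier). *For each $B<\infty$ there is $c_1$, depending on $B$ and the data, with the following property. Suppose that*
$$\varepsilon\le1/c_1,\quad\varepsilon\sqrt t\ge c_1,\quad n^2\le Bt,\quad\xi\le t^{-4},\quad\det(P^\top RQ)\le0,\quad V\le v_0 .$$
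*Then the determinant is negative. If also $V=v_0$, then $t\mathcal P/\varepsilon^2>2V_1+V_2$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\varepsilon\to0$ and $t^{-1/2}=o(\varepsilon)$. We pass to subsequences freely and denote limits by bars. The matrices $R,D,S,E$ are bounded. Since $\Phi=O(\varepsilon^2)$, the projector $\Pi$ has rank $r$, and
$$\Pi-\Pi_L=O(\varepsilon),\qquad\Pi^\perp R=O(t^{-3}),\qquad\Pi^\perp D=O(\varepsilon),\qquad\Pi^\perp E_x=O(\varepsilon).\tag{17}$$

Suppose first that $P^\top Rq=0$ for a unit $q\in\operatorname{col}(Q)$. Then $Rq=\Pi^\perp Rq+(\Pi-\Pi_L)Rq$, so $Rq=O(t^{-3})$ and $Sq\to0$. Also $\|Dq\|\ge\|Hq\|$. By (16), $V\ge\chi^2/2-o(1)$, a contradiction.

It remains to exclude $V=v_0$ together with
$$t\mathcal P/\varepsilon^2\le2V_1+V_2.\tag{18}$$
We show that (18) forces each $V_i$ to tend to zero. It gives
$$\dot W=O(\varepsilon t^{-1/2}),\qquad XK=O(\sqrt{\varepsilon/t}),\qquad XE_xR^\top=O(t^{-1/2}).\tag{19}$$

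*Step 1: $V_1\to0$.* We have $KR^\top=DR^\top+\varepsilon\sum_x\Omega_x^\top XE_xR^\top$ and $K=O(\sqrt t)$. Splitting with $\Pi$ and $\Pi^\perp$, and using (17) and (19), we obtain
$$DR^\top=O(\varepsilon),\qquad R^\top D+\varepsilon S^\top E=R^\top K=o(\varepsilon).\tag{20}$$
The balance identity (6) now gives $(X-M)X=O(\varepsilon^{3/2})$. Therefore
$$\Phi\le Cg^2\le C\big(\|(X-M)X\|^2+\xi\big)=O(\varepsilon^3).$$

*Step 2: the limiting blocks.* By (20), $\bar R$ and $\bar D$ have orthogonal row spaces and orthogonal column spaces. Their nonzero singular values together are therefore those of $H=\bar R-\bar D$. Since $\|\bar D\|=\sigma$, we get $\bar D=-\sigma u_0q^\top$ for a singular pair $(u_0,q)$ of $H$, and $\operatorname{rank}\bar R=r-1$.

Split a singular value decomposition as $R=R'+\rho uw^\top+R''$, where $R'$ contains the first $r-1$ terms and $\rho$ is the $r$th singular value. Then $R'\to\bar R$, $\rho\to0$ and $\bar w\perp\operatorname{row}(\bar R)$. By (17), $R''=O(t^{-3})$, so $X\Omega_xR''\to0$. The rows of $\bar S$ thus lie in $\operatorname{row}(\bar R)\oplus\mathbb R\bar w$.

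With $s=\bar S\bar w$, this gives $\bar Sq=\langle\bar w,q\rangle s$. But $\|\bar Sq\|\ge\|\mathbf Hq\|-\|\bar E\|\ge\chi/2$. Hence
$$s\ne0,\qquad\langle\bar w,q\rangle\ne0.\tag{21}$$

*Step 3: $\rho=o(\varepsilon)$.* Suppose instead that $\rho/\varepsilon$ is bounded below. Then $u=Rw/\rho$ satisfies $\Pi^\perp u=O(t^{-5/2})$. Consequently $u^\top K\to0$. Also $\bar u=\pm u_0$, since $\bar u$ lies in $\operatorname{col}(H)$ and is orthogonal to $\operatorname{col}(\bar R)$.

By (19), $XE_xw=XE_xR^\top u/\rho\to0$, so $Ew\to0$ by (17). Now
$$u^\top Kw=u^\top Dw+(\varepsilon/\rho)\langle Sw,Ew\rangle .$$
Taking limits gives $\langle\bar w,q\rangle=0$, contrary to (21).

*Step 4: $V_2\to0$.* We use the Łojasiewicz gradient inequality (see Absil et al., 2005). Near any point $y_0$, a real-analytic function $F$ satisfies $|F(y)-F(y_0)|^\vartheta\le C\|\nabla F(y)\|$ for some $\vartheta\in(0,1)$ and $C$.

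Apply it to $F(Y)=\|Y-H\|^2$ on the manifold of matrices of rank $r-1$, at $\bar R$. By (20),
$$R'^\top(R'-H)=R'^\top D=O(\varepsilon),\qquad(R'-H)R'^\top=DR'^\top=O(\varepsilon).$$
So the gradient of $F$ along the manifold is $O(\varepsilon)$ at $R'$, and $F(R')=\sigma^2+o(\varepsilon)$. For $r=1$ this is immediate from $R'=0$. Step 3 gives $R-R'=o(\varepsilon)$, and hence $\|D\|^2=\sigma^2+o(\varepsilon)$.

*Step 5: $V_3\to0$.* By Steps 1 and 4, (18) improves to $XE_xR^\top=o(t^{-1/2})$. Multiplying by $\Omega_y^\top X$ gives $XE_xS_y^\top\to0$ for all symbols $x,y$. With (17), we get $\bar E\bar R^\top=0$ and $\bar E\bar S^\top=0$. Thus $\bar E\bar ws^\top=0$, and $\bar E\bar w=0$.

For $z\in\ker H$ we have $w^\top R^\top Dz=\rho^2\langle w,z\rangle=o(\varepsilon)$. So (20) gives $\langle s,\bar Ez\rangle=0$. Since $\bar Ez=\bar Sz=\langle\bar w,z\rangle s$, it follows that $\bar Ez=0$.

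By (21), $\operatorname{row}(\bar R)$, $\bar w$ and $\ker H$ span $\mathbb R^p$. Hence $\bar E=0$. So $V\to0$, contradicting $V=v_0$. □

*Proof of Theorem 6.* *Step 1: setup.* Take $\tau=T^{-1/2}$ with $T\ge1$. By (2), all initializations within distance one of $z_\tau$ satisfy $n^2\le Bt$ for $t\ge T$, where $B$ depends only on the data. Choose $c_1\ge1/\kappa_0$ as in Lemma 13.

Take $T$ so large that, for $t\ge T$, the two conditions on $\varepsilon$ in that lemma hold, $v_0\varepsilon^2\le\phi_0$, and $\exp(-\lambda t)\le t^{-4}$. By Lemma 12 and continuity, all solutions starting near $z_\tau$ are in the trap at time $T$. Define the transverse sizes
$$\omega=\|\Pi_0W\|,\qquad\nu^2=\frac\varepsilon{\eta_d}\|\Pi_0\Gamma\|^2+\frac{\varepsilon^2}{\eta_a}\sum_x\big(\|\Pi_0\Omega_x\|^2+\|\Omega_x\Pi_0\|^2\big).$$
The reference solution has $\omega=\nu=\xi=0$. These quantities are therefore as small as we wish at time $T$ on a small neighborhood of $z_\tau$.

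Fix a small $\zeta\in(0,1)$. Let $[T,t_*)$ be the maximal interval on which the solution is in the trap and $\xi<\zeta\exp(-\lambda t)$. On this interval, $R$ and $E$ are bounded and $\Pi$ has rank $r$. Since $\omega^2\ge\frac\beta2\operatorname{tr}(\Pi_0\Pi)$, we have $\|\Pi-\Pi_L\|\le C\omega$.

*Step 2: the transverse sizes stay small.* Multiply (6) by $\Pi_0$ and take the trace. The left side becomes
$$\lambda\omega^2+\|\Pi_0X\|^2+\varepsilon\|\Pi_0R\|^2+\varepsilon^2\sum_x\|\Pi_0S_x\|^2 .$$
The right side is $\Xi-\frac12\frac d{dt}\omega^2$, where $\Xi$ is the derivative of $\nu^2/2$ with $\varepsilon$ held fixed. Thus
$$\tfrac12\tfrac d{dt}\omega^2\le-\lambda\omega^2+\Xi,\qquad\tfrac12\tfrac d{dt}\nu^2\le\Xi .$$
By (3), each of $\Pi^\perp\dot\Gamma$, $\Pi^\perp\dot\Omega_x$ and $\dot\Omega_x\Pi^\perp$ is $O(\xi\sqrt t)$. Writing $\Pi_0=\Pi^\perp+(\Pi-\Pi_L)$ gives $|\Xi|\le C\nu(\omega\sqrt{\mathcal P}+\xi\sqrt t)$. Therefore
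$$\tfrac d{dt}(\omega^2+\nu^2)\le-\lambda\omega^2+C\mathcal P\nu^2+C(1+\nu^2)\xi\sqrt t .$$
Since $\int_T^{t_*}\mathcal P\le\mathcal J(T)\le C$, Gronwall's inequality yields
$$\ell^2:=\sup_{[T,t_*)}(\omega^2+\nu^2)+\int_T^{t_*}\omega^2\le C\big(\omega(T)^2+\nu(T)^2+\zeta\big).$$
We can thus make $\ell$ as small as needed.

*Step 3: the surplus eigenvalues decay.* We have $\|\Pi\Gamma\|\le C$ and $\Pi^\perp\Gamma=\Pi_0\Gamma+(\Pi_L-\Pi)\Gamma$. For small $\omega$, these imply $\varepsilon\|\Pi^\perp\Gamma\|\le C(\nu+\omega)$. Similarly,
$$\varepsilon\big(\|\Pi^\perp\Omega_x\|+\|\Omega_x\Pi^\perp\|\big)\le C(\nu+\omega\sqrt t),\qquad\|\Pi^\perp K\|\le C(1+\nu+\omega\sqrt t).$$
Substitution into $N$ gives $\|\Pi^\perp\Delta\Pi^\perp\|\le C(\nu+\omega\sqrt t)$. The spectral gap in (8) makes $\xi$ differentiable, and
$$\dot\xi=\operatorname{tr}(\Pi^\perp\dot X)\le2\xi\big(-\lambda+\|\Pi^\perp H\|^2+\|\Pi^\perp\Delta\Pi^\perp\|\big)\le\xi\big(-2\lambda+C(\nu+\omega\sqrt t)\big).$$
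By Cauchy–Schwarz, the integral of $\nu+\omega\sqrt t$ from $T$ to $t$ is at most $2\ell t$. For small $\ell$, it follows that
$$\xi(t)\le\xi(T)\exp(2\lambda T)\exp(-\lambda t).$$
After shrinking the neighborhood, this is at most $\frac\zeta2\exp(-\lambda t)$.

*Step 4: there is no exit.* Suppose $t_*<\infty$. Step 3 and Lemma 13 leave only the possibility $V(t_*)=v_0$. The strict inequality in Lemma 13 then holds just before $t_*$ by continuity. By (15) and regularity, $V$ is decreasing there, which is impossible. Hence $t_*=\infty$.

*Step 5: the limiting behavior.* The bound $V<v_0$ gives $X\to X_\star$ and $\|D\|\to\sigma$. Suppose all $A_x$ are bounded along a sequence of times tending to infinity, and let $R\to\bar R$ along a subsequence.

The determinant of $\Sigma+sP^\top\bar DQ$ is positive for $0\le s<1$ and nonpositive at $s=1$, so it vanishes at $s=1$. Choose a unit $q\in\operatorname{col}(Q)$ with $P^\top\bar Rq=0$. Then
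$$\sigma^2\ge\|\bar Dq\|^2=\|Hq\|^2+\|\bar Rq\|^2 .$$
Hence $\bar Rq=0$ and $\|\mathbf Hq\|\ge\chi$, so $\|Sq\|\ge\chi/2$. On the other hand, $\|W^\top\Gamma q\|^2\le\frac2\beta\|Rq\|^2+\xi n^2\to0$. This gives $S_xq=WA_xW^\top\Gamma q\to0$, a contradiction.

Intersecting the neighborhood of $z_\tau$ with the open dense set of invertible state factors completes the proof. □

## D PROOFS FOR THE CRITICAL CONSTANT

*Proof of Theorem 7.* Changing the signs of $H,\mathbf H,\Gamma$ if necessary, assume $H=\sigma$. Here $X_\star=\beta$, and $\Omega,S,E,\mathbf H$ are vectors. Constants may depend on $c$.

*Step 1: for every $c$, $W(0)\ne0$ implies $\mathcal J\to0$.* Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_1=2\varepsilon\Gamma D$ and $\Delta_2=4\varepsilon^2R\langle\Omega,E\rangle$. Eventually $|\Delta_2|\le Ct^{-1/2}(1+e^2)$, so (2) gives $\int_0^t|\Delta_2|=O(\sqrt t)$.

Suppose the set of times with $X>\beta/2$ has density zero. By (7), $\frac1{2\eta_d}\frac d{dt}\Gamma^2\le-DR+C\varepsilon$. The term $-DR$ is at most $\sigma^2/4$. It is positive only when $0<R<\sigma$, and then $\Delta_1<0$. At such times, outside a set of density zero, $\dot W/W\ge\beta/4$. Hence
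$$-DR\le\sigma X\Gamma\le C\sqrt t\,\dot W^2 .$$
Integration gives $\Gamma^2=o(t)$, and so $\int_0^t|\Delta|=o(t)$. Then $\frac12\frac d{dt}\log X=\beta-X-\Delta$ has time average at least $\beta/2-o(1)$. This contradicts boundedness of $X$.

The set $\{X>\beta/2\}$ therefore has positive upper density. By (2) and (5), it contains times tending to infinity at which $e$ is bounded and $\dot W\to0$. Along these times $\Gamma=R/X$ is bounded, so $\Delta\to0$ and $X\to\beta$. Monotonicity gives $\mathcal J\to0$. Once $X\ge\beta/2$ permanently, (7) also shows that $\Gamma$ is bounded.

*Step 2: a scalar equation.* Set $u=\|\Omega\|^2/t$, $\hat\Omega=\Omega/\|\Omega\|$ and $\hat e=\langle\hat\Omega,E\rangle$. Since $S=XR\,\Omega$,
$$t\dot u=-u-2\eta_a\hat e\big(\hat e+\langle\hat\Omega,\mathbf H\rangle\big),\qquad\hat e=\frac{\sigma+K-R}{\varepsilon X\|\Omega\|}.$$
Fix $u_0>0$, on which constants may now depend, and put $y=\sigma/(c\beta\sqrt u)$. Whenever $u\ge u_0$,
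$$t\dot u=-u-2\eta_ay\big(y+\langle\hat\Omega,\mathbf H\rangle\big)+o(1)+O(h),\tag{22}$$
where $h=(|K|+|R|+K^2+R^2)\mathbf 1_{\{u\ge u_0\}}$. The $o(1)$ term is $O(|X-\beta|+1/t)$.

By (5), $\int_t^{2t}K^2\le C\mathcal J(t)/\varepsilon(2t)\le C\sqrt t$. When $u\ge u_0$, we also have $|R|\le C\|S\|/\sqrt t$. Cauchy–Schwarz, (2) and dyadic summation give, for large $T$,
$$\int_T^\infty h(t)\,\frac{dt}t\le CT^{-1/4}.\tag{23}$$

Define
$$F(u)=-u+2\eta_ay(\chi-y)=u\Big(\frac{2\eta_ac^2\beta^2}{\sigma^2}\,y^3(\chi-y)-1\Big).$$
The maximum of $y^3(\chi-y)$ over $y>0$ is $27\chi^4/256$. Therefore
$$\max_{u>0}F(u)/u=c^2/c_\star^2-1.\tag{24}$$

*Step 3: $c<c_\star$.* The main term in (22) is at most $F(u)\le-(1-c^2/c_\star^2)u$. Above $u_0$, the variable $u$ thus decreases at a definite rate in the time $\log t$, up to the integrable error (23). Hence $\limsup u\le u_0$. Since $u_0$ was arbitrary, $\varepsilon n\to0$, and Lemma 11 applies.

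*Step 4: $c>c_\star$.* By (24), $F>0$ on some interval $[u_0,u_1]$ with $0<u_0<u_1$. Apply Lemma 12 with $\tau=1/(b\sqrt T)$, choosing first $b$ and then $T$ large. The reference solution starts at $\Omega(0)=-b\sqrt T\,\mathbf H/\beta$. In the trap $\frac d{dt}\|\Omega\|^2\ge-C$, so for large $b$ we have $\|\Omega\|^2>u_1T$ on $[0,T]$.

The component of $\Omega$ orthogonal to $\mathbf H$ satisfies $\dot\Omega^\perp=-\eta_aX^2R^2\Omega^\perp$. Thus every solution starting sufficiently near $z_\tau$ satisfies
$$u(T)>u_1,\qquad\langle\Omega(T),\mathbf H\rangle<0,\qquad\sup_t\|\Omega^\perp\|\le1,\qquad\sup_{t\ge T}\mathcal J\le C\varepsilon(T).$$
With $b$ fixed, we also have $n(0)^2\le CT$. So (23) holds with a constant independent of $T$, and the $o(1)$ term in (22) is uniformly small on $[T,\infty)$ as $T\to\infty$. Until $u$ first reaches $u_0$, we likewise have $\langle\hat\Omega,\mathbf H\rangle=-\chi+O(1/T)$.

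For large $T$, a passage of $u$ from $u_1$ down to $u_0$ would therefore imply $u_1-u_0\le CT^{-1/4}$, which is false. Hence $\|\Omega(t)\|^2>u_0t$ for all $t\ge T$. The matching upper bound is (2). □

*Proof of Corollary 8.* Theorem 4 covers $\alpha>1/2$, and Theorem 6 covers $\alpha<1/2$. For $\alpha=1/2$, take the one-letter target $f(x^k)=\chi^k$ with its scalar block. For large $\chi$ we have $c_\star<\varepsilon_0$, so Theorem 7 shows that the schedule is unsafe. □
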